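# Outer Diversity of Domains Single-Peaked on Graphs

Claude

*Autonomous unpublished manuscript*

> **Abstract:** Outer diversity measures how close a random ranking is to a given preference domain. For every connected graph $G$ on $m\ge3$ candidates, we show that the outer diversity of the domain single-peaked on $G$ lies, up to absolute constant factors, between $\rho$ and $\rho\sqrt{\ln\ln(16/\rho)}$. Here $\rho$ is a normalized, weighted count of the branches that can grow out of a connected part of $G$. Trees attain both bounds, so the iterated logarithm is necessary. For paths and cycles the value is $\Theta(1/\sqrt m)$, which answers a question of Faliszewski, Sornat, Szufa, and Wąs. The largest value for maximum degree $\Delta\ge2$ and $m\ge32\Delta$ is $1-\Theta(\Delta^{-2})$. For general graphs, estimating the value within some constant additive error is NP-hard.

## 1 Introduction

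Voters' rankings are often shaped by similarities among the candidates. If these similarities are the edges of a graph $G$, it is natural to expect every top segment of a vote to be connected. The rankings with this property form the domain $\mathrm{SP}(G)$. Paths give the single-peaked domain SP [Black, 1958], cycles give SPOC [Peters and Lackner, 2020], and trees give the domains of Demange [1982]. We ask how much freedom a given graph leaves to the voters.

Faliszewski et al. [2026a] proposed to measure such freedom by *outer diversity*, a number between $0$ and $1$ that is large when a random ranking is typically near the domain. For 1000 candidates they estimated it as $0.039$ for SP and $0.055$ for SPOC, and asked whether these values tend to zero. Faliszewski et al. [2026b] proved convergence to zero for polynomial-size domains and for balanced group-separable ones, and convergence to one for stars. They left SP open and studied other trees numerically, for up to nine candidates.

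We treat all graphs at once, using two quantities:

**Rademacher Complexity.** Give each vertex a random weight $\pm1$. Then $R(G)$ is the expected weight of a heaviest connected set.

**Branch Score.** Choose a connected trunk and disjoint connected branches attached to it, and collect $\sqrt n$ points for each branch with $n$ vertices. Then $\lambda(G)$ is the best possible total, and $\rho(G)=\lambda(G)/m$.

We obtain the following results for connected graphs on $m\ge3$ vertices:

1. The outer diversity of $\mathrm{SP}(G)$ is $\Theta(R(G)/m)$ (Theorem 3.2). It is $\Omega(\rho)$ and $O(\rho\sqrt{\ln\ln(16/\rho)})$ (Theorem 4.1), and neither bound can be improved by more than a constant factor, even for trees (Theorem 5.2).
2. Outer diversity tends to zero exactly when all spanning trees have $o(m)$ leaves. For SP and SPOC it is $\Theta(1/\sqrt m)$ (Corollary 5.1).
3. For some constant additive error, estimating the outer diversity of $\mathrm{SP}(G)$ is NP-hard (Theorem 4.4).
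4. For maximum degree $\Delta\ge2$ and $m\ge32\Delta$, the highest outer diversity is $1-\Theta(\Delta^{-2})$ (Theorem 6.1).

Thus, up to the iterated logarithm, all the diversity of these domains is explained by one mechanism: deciding, separately for each branch, whether to rank it early or late. Earlier work and borrowed techniques are credited where they are used.

## 2 Preliminaries

We write $f\lesssim g$ if $f\le cg$ for an absolute constant $c$, and $f\asymp g$ if $f\lesssim g\lesssim f$. We do not optimize constants. For a vector $x$ and a set $A$, let $x(A)=\sum_{a\in A}x_a$. Let $t_+=\max(t,0)$.

### 2.1 Rankings and Outer Diversity

Let $C$ be a set of $m$ candidates. A *domain* $D$ is a nonempty set of rankings of $C$. The position of $a$ in ranking $v$ is $\mathrm{pos}_v(a)$, with $1$ at the top. We write $\mathrm{swap}(u,v)$ for the number of pairs that $u$ and $v$ order differently, and put $\mathrm{swap}(D,u)=\min_{v\in D}\mathrm{swap}(u,v)$. For a uniformly random $u$,
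$$\text{out-div}(D)=1-2\,\mathbb E\,\mathrm{swap}(D,u)\Big/\binom m2 .$$
A candidate who rises by $d$ positions overtakes at least $d$ others. Hence, as in Diaconis and Graham [1977],
$$\mathrm{swap}(u,v)\ge\sum_a(\mathrm{pos}_u(a)-\mathrm{pos}_v(a))_+=\sum_a(\mathrm{pos}_v(a)-\mathrm{pos}_u(a))_+ .\tag{1}$$

### 2.2 Graphs and Branches

Throughout, $G$ is a connected simple graph on $C$, and $m\ge3$. A set is *connected* if it is empty or induces a connected subgraph. The domain $\mathrm{SP}(G)$ consists of all rankings whose top segments are connected. SP/DF is this domain for a path with two extra leaves at each end. By $\partial X$ we denote the vertices outside $X$ that have a neighbor in $X$.

**Definition 2.1.** A *trunk* is a nonempty connected set $X$. *Branches* on $X$ are pairwise disjoint connected sets $Y_1,\dots,Y_k\subseteq C\setminus X$, each of which meets $\partial X$. We put
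$$\lambda(G)=\max\sum_{i=1}^k\sqrt{|Y_i|},\qquad \rho(G)=\lambda(G)/m,$$
where the maximum is over all trunks and all families of branches.

Let $\ell(G)$ be the largest number of leaves in a spanning tree. We omit the argument $G$ when it is clear. We have
$$\max(\ell,\sqrt{m-1})\le\lambda\le\sqrt{\ell m}.\tag{2}$$
For the lower bound, take as the trunk either all non-leaves of a spanning tree or a single leaf. For the upper bound, a trunk with $k$ branches extends to a spanning tree with at least $k$ leaves, and Cauchy–Schwarz applies. In particular, $\sqrt m\le2\lambda$.

We use a theorem of Bankevich and Karpov [2012]: *a connected graph with at least two vertices, $s$ of which have degree other than two, has a spanning tree with at least $(s-2)/4+2$ leaves.*

### 2.3 Random Signs

Let $\varepsilon_a$, $a\in C$, be independent uniform signs, and define
$$R(G)=\mathbb E\max_{S\text{ connected}}\varepsilon(S).$$
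Maxima of this kind appear in statistics in connection with scan tests [Addario-Berry et al., 2010; Arias-Castro et al., 2011]. We need four standard facts, in which $|A|=n\ge1$.

- **(F1)** We have $\sqrt{n/3}\le\mathbb E|\varepsilon(A)|\le\sqrt n$ and $\Pr[\varepsilon(A)\le-\sqrt n/2]\ge3/32$. These follow from $\mathbb E\,\varepsilon(A)^4\le3n^2$ by the Hölder and Paley–Zygmund inequalities.
- **(F2)** For $\theta\ge0$, integrating Hoeffding's tail bound gives $\mathbb E(-\varepsilon(A)-\theta)_+\le\sqrt{\pi n/2}\,e^{-\theta^2/(2n)}$.
- **(F3)** If $A$ is a path, the expected maximum of $|\varepsilon(I)|$ over its subpaths $I$ is at most $4\sqrt n$, by Doob's inequality.
- **(F4)** Let $f$ be convex. If $\xi$ has independent mean-zero coordinates in $[-L,L]$, then $\mathbb Ef(\xi)\le\mathbb Ef(L\varepsilon)$. If $x$ is uniform on $[-1,1]^C$, then $\mathbb Ef(x)\ge\mathbb Ef(\varepsilon/2)$. Both follow from Jensen's inequality.

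## 3 Outer Diversity and Connected Sets

We generate the random ranking $u$ by sorting independent uniform values $x_a\in[-1,1]$ in decreasing order. The *agreement* of a ranking $v$ with $u$ is
$$\sigma(v)=\sum_{a\succ_vb}\mathrm{sgn}(x_a-x_b)=\binom m2-2\,\mathrm{swap}(u,v).$$
Thus $\Phi(D):=\mathbb E\max_{v\in D}\sigma(v)$ equals $\binom m2\,\text{out-div}(D)$. The next lemma centers each term by its conditional mean, an idea that goes back to Hoeffding [1948].

**Lemma 3.1.** *Let $D$ be a domain over $m$ candidates. If a family $\mathcal F$ contains the empty set and all top segments of rankings in $D$, then $\Phi(D)\le3m\,\mathbb E\max_{S\in\mathcal F}\varepsilon(S)$.*

*Proof.* For $a\ne b$, let $\xi_{ab}=\mathrm{sgn}(x_a-x_b)+x_a+x_b$, and let $\xi_{bb}=0$. Each candidate belongs to $m-1$ pairs, so for $v\in D$,
$$\sigma(v)+(m-1)x(C)=\sum_b\sum_{a\succ_vb}\xi_{ab}\le\sum_b\max_{S\in\mathcal F}\sum_{a\in S}\xi_{ab}.$$
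Given $x_b$, the mean of $\mathrm{sgn}(x_a-x_b)$ is $-x_b$. So, given $x_b$, the variables $(\xi_{ab})_a$ are independent, have mean zero, and lie in $[-3,3]$. Take expectations and apply (F4) for each $b$. ∎

For our domains this bound has the right order.

**Theorem 3.2.** *For every connected graph $G$ on $m\ge3$ vertices,*
$$\text{out-div}(\mathrm{SP}(G))\asymp R(G)/m.$$

*Proof.* The upper bound is Lemma 3.1. Write $\Phi=\Phi(\mathrm{SP}(G))$. We must show that $R(G)\lesssim\Phi/m$. The symmetry $x\mapsto-x$ gives
$$2\Phi=\mathbb E\Big[\max_v\sigma(v)-\min_v\sigma(v)\Big].$$
This is positive, since the domain has at least two rankings. We may therefore ignore finitely many graphs and assume $m\ge7200$.

*Exchangeable pairs.* Call disjoint sets $Y,Z$ *exchangeable* if there is a trunk $X$, disjoint from both, such that $X\cup Y$ and $X\cup Z$ are connected. Then $\mathrm{SP}(G)$ contains two rankings that begin with $X\succ Y\succ Z$ and $X\succ Z\succ Y$, and are otherwise identical. Their agreements differ by twice $\sigma(Y,Z):=\sum_{a\in Y,b\in Z}\mathrm{sgn}(x_a-x_b)$. Hence
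$$\mathbb E\max_{Y,Z}|\sigma(Y,Z)|\le\Phi,\tag{3}$$
where, here and below, the maximum is over exchangeable pairs.

Take any spanning tree $T$ and a centroid $c$ of $T$. The components of $T-c$ can be grouped into two sets $V_1,V_2$, each of size at least $(m-1)/3$. These sets are exchangeable, with $X=\{c\}$. For a fixed $T$, conditioning on the values in $V_1$ and using (F4) and (F1) gives
$$\Phi\ge\mathbb E|\sigma(V_1,V_2)|\ge|V_2|\,\mathbb E|x(V_1)|\gtrsim m^{3/2}.\tag{4}$$

*Linearization.* Split $C$ into 300 sets of size at most $m/288$, and let $W$ be one of them. Put $R_W=\mathbb E\max_S\varepsilon(S\cap W)$, over connected $S$. The 300 numbers $R_W$ sum to at least $R(G)$, so it suffices to bound each of them.

Let $y(A)=x(A\cap W)$ and $\nu(A)=|A\setminus W|$, and define
$$\beta(Y,Z)=y(Y)\nu(Z)-y(Z)\nu(Y),\qquad M=\max_{Y,Z}|\beta(Y,Z)|.$$
Given the values in $W$, the mean of $\sigma(Y,Z)$ is $\beta(Y,Z)+\sigma(Y\cap W,Z\cap W)$. The argument for (3) and Lemma 3.1, applied to the restriction of our domain to $W$, give
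$$\mathbb E\max_{Y,Z}|\sigma(Y\cap W,Z\cap W)|\le3|W|R_W.$$
By (3) and Jensen's inequality,
$$\mathbb EM\le\Phi+3|W|R_W.\tag{5}$$

*Bounding a connected set.* Let $S$ be connected. Choose a spanning tree $T$ in which $S$ is connected, and take $c,V_1,V_2$ as above. Then $\nu(V_i)\ge m/4$.

The pair $(S\cap V_i,V_{3-i})$ is exchangeable. If $c\in S$ or $S\cap V_i=\emptyset$, use $X=\{c\}$. Otherwise use the path of $T$ from $c$ to $S$, without its last vertex.

Let $\alpha_i=y(V_i)/\nu(V_i)$. From $|\beta(V_1,V_2)|\le M$ we get $|\alpha_1-\alpha_2|\le16M/m^2$. The number $y(V_1\cup V_2)/\nu(V_1\cup V_2)$ lies between $\alpha_1$ and $\alpha_2$, so
$$|\alpha_i|\le16M/m^2+2(|y(C)|+1)/m.$$
From $|\beta(S\cap V_i,V_{3-i})|\le M$ we get $y(S\cap V_i)\le4M/m+\alpha_{3-i}\,\nu(S\cap V_i)$. Summing over $i$ and accounting for $c$,
$$y(S)\le24M/m+2|y(C)|+3.$$
Maximize over $S$ and take expectations. By (F4) and (5),
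$$\frac{R_W}2\le\frac{24\Phi}m+\frac{72|W|}mR_W+3\sqrt m\le\frac{24\Phi}m+\frac{R_W}4+3\sqrt m.$$
Together with (4), this yields $R_W\lesssim\Phi/m$. ∎

## 4 Estimating Outer Diversity

We now replace $R(G)$ by a deterministic quantity. This is our main result.

**Theorem 4.1.** *For every connected graph $G$ on $m\ge3$ vertices, with $\rho=\rho(G)$,*
$$\rho\ \lesssim\ \text{out-div}(\mathrm{SP}(G))\ \lesssim\ \rho\sqrt{\ln\ln(16/\rho)}.$$

The upper bound uses chaining, in the tradition of Dudley [1978]. We approximate a connected set by unions of ever larger cells, as in a Whitney decomposition. The key point is that the branch score pays for the corrections at all scales together, rather than once per scale. We first need two lemmas on graphs.

### 4.1 Blocks

Let $H$ be a connected simple graph with at least three vertices, and let $F$ be a spanning tree of $H$. Call a vertex *special* if its degree in $H$ is not two. The *blocks* of $(H,F)$ are the singletons of special vertices and the components that remain when these vertices are deleted from $F$. Every block is a path in $F$.

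**Lemma 4.2.** *There are at most $9\ell(H)$ blocks. Moreover, for each nonempty connected set $X$ in $H$:*

*(a) Each block meets $X$ in at most two subpaths and contains at most two vertices of $\partial X$.*

*(b) The blocks that meet $\partial X$, with at most one exception, are branches on a common trunk.*

*Proof.* There are $s\le4\ell(H)$ special vertices, by the theorem of Bankevich and Karpov. Every other block either contains a leaf of $F$ or joins two special vertices in $F$. As $F$ is acyclic, at most $s$ blocks are of the latter kind. The total is at most $2s+\ell(H)\le9\ell(H)$.

(a) Let $B$ be a block. If a maximal subpath of $X\cap B$ contains neither end of $B$, then it is a component of $X$, and so it equals $X$. Otherwise $X\cap B$ consists of a prefix and a suffix of $B$, possibly empty. The claim holds in both cases.

(b) Fix a block $B_0$ that meets $X$. Let $\mathcal B$ consist of the other blocks that meet $\partial X$, and let $X'=X\setminus\bigcup\mathcal B$. This set is nonempty.

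A path that meets a block $B$ and has both ends outside $B$ must contain all of $B$. No $B\in\mathcal B$ is contained in $X$. Hence a path with its interior in $X$ and its ends outside $B\in\mathcal B$ avoids $B$. This shows that $X'$ is connected.

Given $B\in\mathcal B$, take a shortest path from $X'$ to $B$ with its interior in $X$. The interior avoids $X'$ and $B$ by minimality, and it avoids the other members of $\mathcal B$ by the above. So the path is a single edge. ∎

### 4.2 Making the Spanning Tree Binary

A graph with high degrees need not split into connected cells of similar sizes. We repair this with the classic first-child, next-sibling representation of a tree.

Root a spanning tree $T$ of $G$ and order the children of each vertex. Let $G^+$ be $G$ with added edges between consecutive siblings. Let $T^+$ consist of these sibling edges and the edge from each vertex to its first child. Then $T^+$ is a rooted spanning tree of $G^+$ in which each vertex has at most two children.

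**Lemma 4.3.** *If $Y_1,\dots,Y_k$ are branches on a trunk $X$ in $G^+$, and each $Y_i$ is connected in $T^+$, then $\sum_i\sqrt{|Y_i|}\le5\lambda(G)$.*

*Proof.* Call a vertex a *hub* if it has at least two children in $T$. There are at most $\ell\le\lambda$ hubs. Let $\omega_i$ be the square root of the number of non-hubs in $Y_i$. Then $\sum_i\sqrt{|Y_i|}\le\sum_i\omega_i+\lambda$, so it suffices to prove $\sum_i\omega_i\le4\lambda$.

Let $X'$ be $X$ together with all hubs that have a $T$-child in $X$. A sibling edge can be replaced by a detour through the common parent. Hence, in $G$, the set $X'$ is connected and each $Y_i$ has a neighbor in it.

Let $y_i$ be the top vertex of $Y_i$ in $T^+$. Every other vertex of $Y_i$ is a sibling of $y_i$ or has its $T$-parent in $Y_i$. If $y_i$ has a $T$-parent that is a hub, call it $h_i$ and put $Y_i'=Y_i\cup\{h_i\}$. Otherwise put $Y_i'=Y_i$. In both cases $Y_i'$ is connected in $G$.

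Draw an arc from $i$ to $i'$ if $h_i\in Y_{i'}$. In that case $y_{i'}$ is a proper ancestor of $y_i$ in $T^+$. Each index has at most one outgoing arc, so the arcs form a forest. Two-color it, and keep a color class that carries at least half of $\sum_i\omega_i$. Two kept sets $Y_i'$ and $Y'_{i'}$ can now intersect only in a common hub $h_i=h_{i'}$.

In each group of two or more kept indices with the same $h_i$, discard an index with the least $\omega_i$ and add its set $Y_i'$ to $X'$. This gives a trunk $X''$ of $G$, and the surviving indices carry at least a quarter of $\sum_i\omega_i$.

For these indices, the sets $Y_i'\setminus X''$ are pairwise disjoint and contain all non-hubs of the respective $Y_i$. Each of their components is adjacent to $X''$, so these components are branches in $G$. Subadditivity of the square root gives $\frac14\sum_i\omega_i\le\lambda$. ∎

### 4.3 Proof of Theorem 4.1

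By Theorem 3.2, it suffices to prove $\lambda\lesssim R(G)\lesssim\lambda\sqrt{\ln\ln(16/\rho)}$.

For the lower bound, take an optimal trunk and add those branches whose weight is positive. By (F1), this connected set has expected weight $\frac12\sum_i\mathbb E|\varepsilon(Y_i)|\ge\lambda/(2\sqrt3)$. We prove the upper bound in four steps.

**Step 1: Cells.** Let $J$ be the largest integer with $4^J\le\max(1,m/(2\lambda))$, and put $K=J+2$. Then
$$16^J\le m,\qquad m4^{-J}\le8\lambda,\qquad K\le\ln(16/\rho).$$

A rooted binary tree with at least $r$ vertices can be partitioned into subtrees with between $r$ and $3r$ vertices. Indeed, while more than $3r$ vertices remain, cut off a minimal full subtree with at least $r$ vertices. It has at most $2r-1$.

Apply this to $T^+$ with $r=16^J$, then to each part with $r=16^{J-1}$, and so on, using singletons at level $0$. We get nested partitions of $C$ into *cells* of levels $J,\dots,0$. A level-$j$ cell is connected in $T^+$ and has between $16^j$ and $3\cdot16^j$ vertices. A level-$(j+1)$ cell consists of between 6 and 48 level-$j$ cells.

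**Step 2: Bounds for one level.** For $j<J$, contract the level-$j$ cells in $G^+$ and in $T^+$. This gives a simple graph $H_j$ with a spanning tree $F_j$. For a level-$j$ cell $Q$, let $n_Q$ be the number of cells in its block of $(H_j,F_j)$.

The leaves of any spanning tree of $H_j$ are branches on the union of its other cells. So $4^j\ell(H_j)\le5\lambda$ by Lemma 4.3. The sum of $1/n_Q$ counts the blocks, and Lemma 4.2 gives
$$\sum_{Q\text{ of level }j}\frac{4^j}{n_Q}\le45\lambda.\tag{6}$$
The union of the cells in the block of $Q$ is connected in $T^+$ and has at least $16^jn_Q$ vertices. Hence, by Lemmas 4.2 and 4.3, each nonempty connected set $X$ in $H_j$ satisfies
$$\sum_{Q\in\partial X}4^j\sqrt{n_Q}\le2(5\lambda+\sqrt m)\le14\lambda.\tag{7}$$

**Step 3: Decomposing a connected set.** Let $S$ be nonempty and connected in $G$. Let $S_j$ be the union of the level-$j$ cells that meet $S$. The sets $S=S_0\subseteq\dots\subseteq S_J$ are connected in $G^+$. For $j<J$, let $\mathcal W_j$ be the family of level-$j$ cells contained in $S_{j+1}\setminus S_j$. Then
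$$\varepsilon(S)=\varepsilon(S_J)-\sum_{j<J}\sum_{Q\in\mathcal W_j}\varepsilon(Q).\tag{8}$$
In $H_j$, each cell of $\mathcal W_j$ is within distance 47 of $S_j$. Applying (7) to the neighborhoods of $S_j$ of radii $0,\dots,46$, we get
$$\sum_{Q\in\mathcal W_j}4^j\sqrt{n_Q}\lesssim\lambda\qquad\text{for each }j<J.\tag{9}$$

We also claim a bound for all levels together:
$$\sum_{j<J}4^j|\mathcal W_j|\lesssim\lambda.\tag{10}$$
Let $\mathcal A_j$ consist of the cells of $\mathcal W_j$ that are adjacent to $S_j$ in $G^+$. A level-$(j+1)$ cell that contains a member of $\mathcal W_j$ is connected and meets $S_j$, so it contains a member of $\mathcal A_j$. Thus $|\mathcal W_j|\le48|\mathcal A_j|$, and it suffices to bound $\Sigma=\sum_{j<J}4^j|\mathcal A_j|$.

For $j=0,\dots,J-1$ in turn, give each vertex of $S_{j+1}\setminus S_j$ a pointer to a neighbor in $G^+$:

- In each $Q\in\mathcal A_j$, the pointers lead within $Q$ to one vertex, which points to some $z_Q\in S_j$.
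- The other vertices of $S_{j+1}\setminus S_j$ are then treated one at a time, each pointing into $S_j$ or to a vertex already treated. This is possible because $S_{j+1}$ is connected.

Following pointers always leads to $S$. A pointer path never leaves a set $S_i$ once it is there, and it enters $S_i$ as soon as it leaves a cell of $\mathcal A_i$. So, for $Q\in\mathcal A_j$, the pointer path from $z_Q$ meets at most one cell of $\mathcal A_i$ for each $i<j$, and none for $i\ge j$.

Let $X$ be the union of $S$ and the pointer paths from all vertices $z_Q$. Assign value $4^i$ to each cell of $\mathcal A_i$. The path of $Q\in\mathcal A_j$ meets cells of total value at most $\sum_{i<j}4^i\le4^j/3$. Hence the cells of $\bigcup_i\mathcal A_i$ that are disjoint from $X$ have total value at least $2\Sigma/3$. They are branches on the trunk $X$ in $G^+$, so $2\Sigma/3\le5\lambda$ by Lemma 4.3. This proves (10).

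**Step 4: The random signs.** For each cell $Q$ of level below $J$, set $\theta_Q=\sqrt{2|Q|\ln(Kn_Q)}$. By (8),
$$\varepsilon(S)\le\sum_{Q\text{ of level }J}|\varepsilon(Q)|+\sum_{Q\text{ of level}<J}(-\varepsilon(Q)-\theta_Q)_++\sum_{j<J}\sum_{Q\in\mathcal W_j}\theta_Q.$$
The first two sums do not depend on $S$. The first has expectation at most $\sum_Q\sqrt{|Q|}\le m4^{-J}\le8\lambda$. By (F2) and (6), the second has expectation
$$\lesssim\sum_{j<J}\ \sum_{Q\text{ of level }j}\frac{4^j}{Kn_Q}\le\frac{45\lambda J}K\le45\lambda.$$

The third sum does not depend on the signs. For all $n\ge1$,
$$\sqrt{\ln(Kn)}\le\sqrt{5\ln K}+\sqrt n/K.$$
This is clear for $n\le K^4$. For $n>K^4$ we have $\ln(Kn)\le\frac54\ln n\le\sqrt n$ and $n^{1/4}\le\sqrt n/K$. Hence, by (9) and (10), for every $S$ the third sum is
$$\lesssim\sqrt{\ln K}\sum_{j<J}4^j|\mathcal W_j|+\frac1K\sum_{j<J}\sum_{Q\in\mathcal W_j}4^j\sqrt{n_Q}\lesssim\lambda\sqrt{\ln K}.$$
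Thus $R(G)\lesssim\lambda\sqrt{\ln K}\le\lambda\sqrt{\ln\ln(16/\rho)}$. ∎

### 4.4 Hardness of Accurate Estimation

Faliszewski et al. [2026a] estimate outer diversity by sampling rankings and computing their distances to the domain. They show that this distance is NP-hard to compute for general graphs. That leaves room for methods that use approximate distances or exploit the randomness of the ranking. The next result rules out accurate polynomial-time estimators of any kind, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 4.4.** *There is an $\eta>0$ such that, given a connected graph $G$, it is NP-hard to compute $\text{out-div}(\mathrm{SP}(G))$ within additive error $\eta$.*

*Proof.* Minimum vertex cover is APX-hard on cubic graphs [Alimonti and Kann, 2000]. So for some $\gamma\in(0,1)$ it is NP-hard to estimate the cover number $\tau\ge n/2$ of an $n$-vertex cubic graph $H$ within $\gamma n$. Let $\delta=\gamma/24$ and $L=\lceil64/\gamma^2\rceil$, and let $N$ be a sufficiently large constant.

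The graph $G$ has $L$ *copies* of each vertex of $H$, and all $nL$ copies form a clique. For each edge $ij$ of $H$, and each choice of a copy of $i$ and a copy of $j$, add a *bundle* of $N$ vertices adjacent only to these two copies. Then $m=O(n)$. Let $d(u)=\mathrm{swap}(\mathrm{SP}(G),u)$. It suffices to prove
$$\tau-\gamma n/2\le\frac2{Lm}\,\mathbb E\,d(u)\le\tau,$$
because an error of $\eta$ in outer diversity changes the middle term by $O(\eta n)$.

Moving all copies of a minimum vertex cover to the top of $u$ gives a ranking in $\mathrm{SP}(G)$. This proves the upper bound, and also shows that $d(u)\le nLm$ for all $u$.

For the lower bound, let $v\in\mathrm{SP}(G)$ be closest to $u$. Let $I$ be the set of vertices of $H$ whose copies all have position at most $2\delta m$ in $v$. Call an edge of $H$ *typical* if each of its bundles has at least $\delta N/2+1$ vertices with position at most $\delta m$ in $u$. This count has mean at least $\delta N-1$ and variance at most $N$. By Chebyshev's inequality, for large $N$ the expected number of atypical edges is at most $\delta n$.

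If $I$ does not cover an edge, then both neighbors of one of its bundles lie below position $2\delta m$ in $v$. So does the whole bundle, except possibly for the top candidate of $v$. If the edge is typical, this bundle contributes at least $\delta^2Nm/2$ to the last sum in (1). Since $d(u)\le nLm$, at most $2nL/(\delta^2N)\le\delta n$ typical edges are uncovered. Therefore $\mathbb E|I|\ge\tau-2\delta n$.

Let $Z_i$ be the sum of the positions in $u$ of the copies of $i$. It has mean at least $Lm/2$ and standard deviation at most $m\sqrt L$. By (1), $d(u)\ge\sum_{i\in I}(Z_i-2\delta mL)$. Hence
$$\mathbb E\,d(u)\ge\frac{Lm}2\,\mathbb E|I|-nm\sqrt L-2\delta nmL\ge\frac{Lm}2\Big(\tau-6\delta n-\frac{2n}{\sqrt L}\Big)\ge\frac{Lm}2\Big(\tau-\frac{\gamma n}2\Big).\qquad∎$$

## 5 Analysis of Particular Graphs

Table 1 summarizes the consequences of our bounds for several graph families.

| Graph | Order of $\lambda$ | Order of outer diversity |
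|---|---|---|
| Path, cycle, double fork | $\sqrt m$ | $1/\sqrt m$ |
| The tree $T_{1,k}$ of Section 5.2 | $\sqrt m$ | $\sqrt{(\ln\ln m)/m}$ |
| Spider with legs of $n$ vertices | $m/\sqrt n$ | $1/\sqrt n$ |
| Any graph without vertices of degree two | $m$ | $1$ |

*Table 1: Branch scores and outer diversity, up to absolute constant factors.*

### 5.1 When Outer Diversity Vanishes

**Corollary 5.1.** *For every connected graph $G$ on $m\ge3$ vertices,*
$$\frac{\ell(G)}m+\frac1{\sqrt m}\ \lesssim\ \text{out-div}(\mathrm{SP}(G))\ \lesssim\ \sqrt{\frac{\ell(G)}m}.$$
*Hence outer diversity tends to zero along a sequence of graphs if and only if $\ell/m$ does. For SP, SPOC, and SP/DF it is $\Theta(1/\sqrt m)$.*

*Proof.* The lower bound follows from Theorem 4.1 and (2). For the upper bound, apply Lemma 4.2 to $G$ and any spanning tree. By (F3) and Cauchy–Schwarz, $R(G)\le\sum_B8\sqrt{|B|}\le24\sqrt{\ell m}$, where $B$ ranges over the blocks. Now use Theorem 3.2. The three named domains have $\ell\le4$. ∎

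The intermediate bound $R(G)\lesssim\sqrt{\ell m}$ also follows from known results. The connected sets have VC dimension at most $\ell+1$ [Kranakis et al., 1997], so Dudley's entropy bound applies.

For small trees, Faliszewski et al. [2026b] observed that outer diversity tends to fall as the diameter grows. For large trees the order can be reversed. A comb has diameter about $m/2$ and outer diversity bounded away from zero. A spider with legs of length about $\ln m$ has logarithmic diameter and vanishing outer diversity.

### 5.2 The Iterated Logarithm Is Necessary

Let $T_0$ be a single vertex, viewed as a *stem* of level $0$. The rooted tree $T_i$ starts with a path of $4^i$ vertices, its level-$i$ stem, and has two copies of $T_{i-1}$ attached to the far end. It has $m_i=2\cdot4^i-2^i$ vertices, of which $2^i$ are childless.

Let $T_{q,k}$ consist of $q$ copies of $T_k$ attached to a common center. Let $P_{q,k}$ be the spider with $q$ legs of $m_k$ vertices. Both trees have $m=qm_k+1$ vertices.

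**Theorem 5.2.** *For all $q,k\ge1$ we have $\rho(P_{q,k})\asymp\rho(T_{q,k})\asymp2^{-k}$, whereas*
$$\text{out-div}(\mathrm{SP}(P_{q,k}))\asymp2^{-k},\qquad\text{out-div}(\mathrm{SP}(T_{q,k}))\asymp2^{-k}\sqrt{\ln(k+1)}.$$

Thus both bounds of Theorem 4.1 are attained, up to constants, over the whole range $m^{-1/2}\lesssim\rho\le1$.

*Proof.* A spider with $q$ legs of $n$ vertices has $\lambda\ge q\sqrt n$ and $\ell\le2q$. By (2), Theorem 4.1, and Corollary 5.1, both its $\rho$ and its outer diversity have order $n^{-1/2}$.

In $T_{q,k}$, using the center as the trunk gives $\lambda\ge q2^k$. Conversely, take any trunk $X$. Each component of $T_{q,k}-X$ contains at most one branch. A component that avoids the center is a full subtree rooted on a stem of some level $i$. It has at most $2\cdot4^i$ vertices and contains $2^i$ of the $q2^k$ childless vertices. Hence $\lambda\le\sqrt m+\sqrt2\,q2^k\lesssim q2^k$.

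This proves the claim about $\rho$, and Theorem 4.1 gives the upper bound on outer diversity. For $k<21$ it also gives the lower bound. For $k\ge21$, by Theorem 3.2 it remains to show $R(T_{q,k})\gtrsim q2^k\sqrt{\ln k}$.

Let $t$ be the largest power of two with $3t^2\le\ln k$. Call a level-$i$ stem $P$ *bad* if $i\ge k/2$ and $\varepsilon(P)\le-t2^{i-1}$. For $i\ge k/2$, split $P$ into $t^2$ equal segments and apply (F1) to each. This shows that $P$ is bad with probability at least $(3/32)^{t^2}\ge e^{-3t^2}\ge1/k$.

Obtain a connected set $S$ by deleting every bad stem and everything below it. Let $p_i$ be the probability that a given level-$i$ stem $P$ is bad and no stem above it is. Different stems are independent and $\mathbb E\,\varepsilon(P)=0$, so
$$\mathbb E\,\varepsilon(P\cap S)=\Pr[\text{no bad stem above }P]\cdot\mathbb E\big[-\varepsilon(P)\mathbf 1_{P\text{ bad}}\big]\ge t2^{i-1}p_i.$$
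The sum $\sum_ip_i$ is the probability that a fixed path from the center to a childless vertex meets a bad stem. It is at least $1-(1-1/k)^{k/2}>1/3$. There are $q2^{k-i}$ stems of level $i$, so
$$R(T_{q,k})\ge\mathbb E\,\varepsilon(S)\ge qt2^{k-1}\sum_ip_i\gtrsim q2^k\sqrt{\ln k}.\qquad∎$$

## 6 Most Diverse Graphs of Bounded Degree

Estimates up to constant factors do not say how close outer diversity can get to $1$. Stars approach $1$ [Faliszewski et al., 2026b], but they have a vertex of very high degree. We now determine the price of a degree bound.

**Theorem 6.1.** *Let $\Delta\ge2$ and $m\ge32\Delta$. Among connected graphs with $m$ vertices and maximum degree at most $\Delta$, the least value of $1-\text{out-div}(\mathrm{SP}(G))$ is $\Theta(\Delta^{-2})$.*

*Proof.* For the construction, let $s=\lfloor(\Delta+1)/3\rfloor$. Arrange the candidates in a row of groups of size $s$, the last one possibly smaller. Join two candidates if their groups are equal or consecutive. All degrees are at most $3s-1\le\Delta$.

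Given $u$, move the best candidate of each full group to the top, in the order of the groups. These candidates form a dominating path, so the new ranking lies in $\mathrm{SP}(G)$. Only they overtake anyone, and on average $(m-s)/(s+1)$ candidates precede each of them in $u$. Hence $1-\text{out-div}(\mathrm{SP}(G))\le4/(s(s+1))\lesssim\Delta^{-2}$.

For the lower bound, let $G$ have maximum degree at most $\Delta$, and put $n=\lfloor m/(16\Delta)\rfloor\ge2$. Let $A$ be the set of the top $n$ candidates in $u$, and let $d_A(b)$ be the number of neighbors of $b$ in $A$. Call $a\in A$ *stranded* if each of its neighbors $b$ has $\mathrm{pos}_u(b)>3n\,d_A(b)$.

Condition on $a\in A$ and fix a neighbor $b$. Then $b\in A$ with probability at most $n/m$, and $\mathbb E\,d_A(b)\le1+\Delta n/m\le17/16$. Given a set $A$ without $b$, the position of $b$ is uniform among $m-n$ values. So $b$ violates the condition with probability at most
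$$\frac nm+\frac{17}{16}\cdot\frac{3n}{m-n}\le\frac{5n}m\le\frac5{16\Delta}.$$
Thus the expected number of stranded candidates is at least $11n/16$.

Let $v\in\mathrm{SP}(G)$, and let $a$ be a stranded candidate other than the top of $v$. If $\mathrm{pos}_v(a)>2n$, then $a$ has dropped by at least $n$ positions. Otherwise some neighbor $b$ precedes $a$ in $v$, so $b$ has risen by at least $3n\,d_A(b)-2n\ge n\,d_A(b)$ positions. This rise accounts for $n$ positions for each neighbor of $b$ in $A$. Adding the two sums in (1), we obtain
$$2\,\mathbb E\,\mathrm{swap}(\mathrm{SP}(G),u)\ge n\Big(\frac{11n}{16}-1\Big)\ge\frac{3n^2}{16}\gtrsim\frac{m^2}{\Delta^2}.\qquad∎$$

## 7 Conclusions

The branch score determines the outer diversity of every domain single-peaked on a graph up to the square root of an iterated logarithm, and this loss is unavoidable already for trees.

Several questions remain. An optimal trunk and its branches extend to a spanning tree with the same branch score. By Theorem 4.1, this tree keeps the outer diversity of the graph up to a factor of $O(\sqrt{\ln\ln m})$. We do not know whether some spanning tree always keeps a constant fraction. Theorem 4.4 also leaves open whether outer diversity has a polynomial-time constant-factor approximation. Finally, we have found the order of decay for SP and SPOC, but not the leading constants.
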